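# The Minimax Regret of Adversarial Bandits over Noisy Action Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multi-armed bandits in which a learner, who sees only rewards, instructs an agent, who sees only the output of a noisy channel. The two have no feedback link and no shared randomness. For every discrete memoryless channel of capacity $C$, we prove that the minimax regret with $K$ arms and $T$ rounds is
$$\min\Big\{T,\ \sqrt{KT}+\frac1C+K^{1/3}\min\{T,K/C\}^{2/3}\Big\}$$
up to logarithmic factors. The rate is the same for stochastic rewards and for rewards chosen by an oblivious adversary. For large $T$ it is $\Theta(\sqrt{KT})$, with constants that do not depend on the channel. The two natural designs fall short against an adversary: repeating the last received action costs $\tilde\Omega(\sqrt{KT/(1-\epsilon)})$ at erasure probability $\epsilon$, and decoding a block code before acting costs $\Omega(\sqrt{T/C})$. Our scheme combines short coded packets with an uncoded signal whose gain cancels the cost of the decoding delay.

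## I. Introduction

In many applications of multi-armed bandits (MAB), the party that learns is not the party that acts. A station watches a drone or a medical micro-robot through its own sensors, and can influence it only through a weak link. The device must act in every round whether or not it has understood its instructions, and the station cannot tell what was understood.

Hanna, Karakas, Yang and Fragouli [1] modeled this with a channel that erases each requested arm with probability $\epsilon$. They proved that the optimal regret is $\tilde\Theta(\sqrt{KT}+K/(1-\epsilon))$ under three restrictions: rewards are i.i.d., the channel only erases, and the agent repeats the last arm it received. Their algorithm stays on each arm for a long time. That approach fails for arbitrary rewards, where a good algorithm must switch constantly and react to what it has just seen.

We remove all three restrictions and address two questions. (i) What is the smallest regret that any learner and any agent can achieve over a given channel? (ii) Can it be achieved by placing an ordinary channel code underneath a bandit algorithm?

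Our contributions are the following.

- We show that the minimax regret over any discrete memoryless channel is, up to logarithmic factors,
$$\rho(K,T,C)=\min\Big\{T,\ \sqrt{KT}+\frac1C+K^{1/3}\min\{T,K/C\}^{2/3}\Big\}.\tag{1}$$
The upper bound (Theorem 2) holds for adversarial rewards, without feedback or shared randomness. The lower bound (Theorem 3) holds for Bernoulli rewards, even with both.
- We give a simpler scheme with regret $88\sqrt{KT}+\tilde O(K/C)$ (Theorem 1). Thus no channel of positive capacity changes the leading term by more than a universal constant.
- We show that the agent of [1] and agents that act only on decoded blocks are both polynomially suboptimal (Propositions 1 and 2). For block codes, the answer to (ii) is therefore no.

Table I specializes the results to erasures. Even for stochastic rewards, an agent that never sees a reward can do polynomially better than the lower bound that [1] proves for its fixed agent.

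**Table I.** Regret over the erasure channel for $T\ge K/(1-\epsilon)$, up to logarithmic factors.

| Agent | Stochastic rewards | Adversarial rewards |
|---|---|---|
| Last received action | $\sqrt{KT}+\frac{K}{1-\epsilon}$ [1] | at least $\sqrt{\frac{KT}{1-\epsilon}}$ |
| Optimal (this paper) | $\sqrt{KT}+\frac{K}{(1-\epsilon)^{2/3}}+\frac1{1-\epsilon}$ | $\sqrt{KT}+\frac{K}{(1-\epsilon)^{2/3}}+\frac1{1-\epsilon}$ |

### A. Related Work

**MAB with Unreliable Actions.** The model of [1] has been extended to erasure feedback, which does not change the rate [2], to multiple agents [3], and to best-arm identification [4]; see also [5]. The closest model to ours is that of [6], which studies stochastic best-arm identification over a discrete memoryless channel. There, a stateful agent executes multi-round plans sent as packets, at an additive cost when the zero-error capacity is positive. We also send plans as packets, but we bound regret, allow adversarial rewards, and need only positive Shannon capacity. We know of no earlier regret characterization for adversarial rewards over a noisy action channel.

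**Other Communication Constraints.** Rate-limited transmission of policies to many agents is studied in [7]. In [8], [9], [10] the constraint or noise is on the reward information, and the party that learns knows which arm was played.

**Delays and Switching.** A feedback delay of $n$ rounds adds $\Theta(\sqrt{nT\log K})$ to the adversarial regret [11], [12]. Since reliable decoding takes $\Omega(1/C)$ rounds, one might expect a term $\sqrt{T/C}$ in (1), and we show that there is none. Proposition 1 follows from the switching lower bounds of [13], [14].

**Borrowed Techniques.** Interleaving copies of an algorithm is from [15], and the usefulness of uncoded transmission is a classical theme [16]. Theorem 1 uses the regularizer of [17] with an added log-barrier, as in [18]. The weights in Section V are those of experts with confidence levels [19]. Exploration rates that fall for persistently bad arms appear in [20]. The hard instances and pull-count events in the last step of Theorem 3 are adapted from [21], which shows that near-minimax regret requires $\Omega(K)$ bits about the set of good arms. The new ingredients are the cancellation in Lemma 2 and the demotion algorithm.

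### B. Paper Organization

Section II gives the model, and Section III explains why simpler designs fail. Sections IV and V present our two schemes. Section VI proves the lower bound and concludes (1).

## II. Problem Formulation

**MAB Setup.** There are $K\ge2$ arms and $T\ge K$ rounds. Arm $i$ has reward $r_t(i)\in[0,1]$ in round $t$. In the *adversarial* setting the rewards are arbitrary and fixed before play begins. In the *stochastic* setting they are independent, and those of arm $i$ are identically distributed with mean $\mu_i$.

**Action Channel.** The learner is connected to the agent by a memoryless channel $W(y|x)$ with finite input alphabet $\mathcal X$, finite output alphabet, and capacity $C>0$ nats. In round $t$ the learner sends $X_t$, chosen from the rewards it has observed and its private randomness. The agent receives $Y_t\sim W(\cdot|X_t)$. The erasure channel of [1] has $\mathcal X=[K]$ and $C=(1-\epsilon)\log K$.

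**Agent Operation.** The agent plays an arm $\tilde a_t$ chosen from $Y_1,\dots,Y_t$ and its private randomness. It never sees a reward. The learner observes $r_t(\tilde a_t)$, but neither $Y_t$ nor $\tilde a_t$. Both parties know $K,T,W$ and the round number. A *scheme* consists of a learner and an agent.

**Performance Metric.** The adversarial regret is
$$R_T=\max_{i\in[K]}\sum_{t=1}^T r_t(i)-\mathbb E\sum_{t=1}^T r_t(\tilde a_t).$$
The stochastic regret has $T\max_i\mu_i$ as its first term. Let $R^{\rm adv}$ and $R^{\rm sto}$ be the minimax values over all schemes. By Jensen's inequality, $R^{\rm sto}\le R^{\rm adv}$.

Logarithms are natural, and $c,c'$ denote positive universal constants whose values may change. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides powers of $\log T$ and $\log|\mathcal X|$.

## III. Motivation and Challenges

**Last Received Action.** This agent can change arms only when a request gets through. Against an adversary, that is too rare.

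**Proposition 1.** *Over the erasure channel, if the agent plays the last arm it received, every learner has worst-case adversarial regret $\tilde\Omega(\min\{T,\sqrt{KT/(1-\epsilon)}\})$.*

*Proof.* Altschuler and Talwar [14] prove that a bandit algorithm making at most $S$ switches has regret $\tilde\Omega(\min\{T,T\sqrt{K/S}\})$ against some oblivious adversary. The learner, channel and agent together form a bandit algorithm that switches only in unerased rounds. Let $S=\lceil 2e(1-\epsilon)T+\log_2T\rceil$. There are more than $S$ unerased rounds with probability at most $(e(1-\epsilon)T/S)^S\le1/T$. Freezing the algorithm after $S$ switches therefore changes its regret by at most $1$, and the cited bound applies. $\blacksquare$

**Decode, Then Act.** The learner could instead describe a randomized plan with a block code, and the agent could follow it while the next plan arrives. By Fano's inequality, conveying even one bit with error probability at most $1/4$ takes $n=\Omega(1/C)$ channel uses. The resulting delay costs $\Omega(\sqrt{T/C})$.

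**Proposition 2.** *Divide time into blocks of $n\le T$ rounds. If the agent's actions in each block use only outputs from earlier blocks, the worst-case adversarial regret is at least $c\sqrt{nT}$.*

*Proof.* In each complete block, let a fair coin choose one of arms $1,2$ to have reward $1$ throughout. All other rewards are $0$. The agent earns at most $n\lfloor T/n\rfloor/2$ in expectation. The better arm exceeds this by $n/2$ times the absolute value of a sum of $\lfloor T/n\rfloor$ random signs. This excess has mean at least $c\sqrt{nT}$. $\blacksquare$

This adversary makes the rewards highly predictable inside a block. Section IV shows that a faint signal with no delay suffices to profit from such predictability.

**Sending the Sampling Distribution.** A second difficulty is that a distribution over $K$ arms takes on the order of $K/C$ rounds to describe. An adversary can make the distribution of a standard algorithm move back and forth many times. Section V gives an algorithm whose exploration rates only decrease, so that $O(K\log T)$ short updates suffice for the whole horizon.

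## IV. Steer-the-Instruction Module

The module sends two candidate arms in a coded packet. While they are being played, an uncoded signal tilts the agent toward the one that has done better so far. We first collect the facts we need about the channel. Define
$$\theta=\max_{x,x'\in\mathcal X}\ \frac12\sum_y\frac{(W(y|x)-W(y|x'))^2}{W(y|x)+W(y|x')}\le1,$$
with $0/0=0$. Label a maximizing pair of inputs $+1$ and $-1$; no other inputs are used. For the erasure channel, $\theta=1-\epsilon$.

**Lemma 1.**

*(a) $C\le12\,\theta\log|\mathcal X|$.*

*(b) There is a function $g$ with $|g|\le1/\theta$ such that $\mathbb E[g(Y)\mid X=\sigma]=\sigma$ and $\mathbb E[g(Y)^2\mid X=\sigma]\le2/\theta$ for $\sigma=\pm1$.*

*(c) If $d\ge(8/\theta)\log(MT^2)$, there is a code with $M$ words in $\{\pm1\}^d$ and maximal error probability at most $T^{-2}$.*

*Proof.* (a) For $0\le t\le|\mathcal X|$ we have
$$t\log t-t+1\le6\log|\mathcal X|\cdot\frac{(t-1)^2}{t+1}.$$
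For $t\le3$ this holds because the left side is at most $(t-1)^2$. For $t\ge3$ the left side is at most $t\log|\mathcal X|$, and $(t-1)^2/(t+1)\ge t/3$.

Let $\bar W$ be the average of the rows $W_x=W(\cdot|x)$. Taking $t=W_x/\bar W$ and using the convexity of $(a-b)^2/(a+b)$ in $b$,
$$C\le\max_x\mathrm{KL}(W_x\|\bar W)\le6\log|\mathcal X|\max_x\sum_y\frac{(W_x-\bar W)^2}{W_x+\bar W}\le12\,\theta\log|\mathcal X|.$$

(b) Write $W_{\pm1}=Q\cdot(1\pm f)$, where $Q=(W_{+1}+W_{-1})/2$ and $|f|\le1$. Then $\mathbb E_Qf=0$ and $\mathbb E_Qf^2=\theta$. Take $g=f/\theta$.

(c) A Hamming ball of radius $d/4$ has at most $2^de^{-d/8}$ points. A greedy choice thus gives at least $e^{d/8}\ge M$ words at pairwise distance above $d/4$. The Bhattacharyya coefficient of the two inputs is $\mathbb E_Q\sqrt{1-f^2}\le1-\theta/2$. Hence maximum-likelihood decoding errs with probability at most $Me^{-\theta d/8}\le T^{-2}$. $\blacksquare$

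**Slots and Blocks.** Let $k$ be the power of two in $[4K,8K)$, and set
$$J=\lceil\log_4T\rceil,\quad q=k4^J,\quad M=K^2(K+1)q^2,\quad d=\Big\lceil\frac8\theta\log(MT^2)\Big\rceil\le\frac{c\log T}{\theta}.$$
We assume $T\ge4d$, since otherwise all our upper bounds follow from $R_T\le T$. Then $q\ge d$, and we fix distinct elements $x_1,\dots,x_d$ of the field $\mathbb F_q$.

A *slot* consists of two consecutive rounds, in which the agent plays the same arm. The first channel use of a slot carries the steering signal, and the second is reserved for packets. A *block* consists of $d$ slots. The loss $\ell_s(i)\in[0,1]$ of arm $i$ in slot $s$ is one minus the average of its two rewards. Its loss over the block is $L(i)=\sum_{s=1}^d\ell_s(i)$.

---

**Algorithm 1: Steer-the-Instruction (one block)**

*Known to both parties:* arms $u,v$; exploration rates $\pi_i\ge0$ that are multiples of $1/q$ with $\sum_i\pi_i\le1/4$; a fresh uniform seed $(\alpha,\beta)\in\mathbb F_q^2$.

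*Known to the learner:* a gain $\kappa\in[0,1/(256d)]$.

By a fixed rule, partition $\mathbb F_q$ into the types *probe-$u$*, *probe-$v$* and *steer* (a fraction $1/4$ each), *explore-$i$* (a fraction $\pi_i$ for each $i$), and *idle* (the rest). Slot $s$ has the type of $\alpha+\beta x_s$.

For $s=1,\dots,d$:

1. **Learner:** if $s\ge2$, send a freshly drawn sign with mean $64d\kappa\hat D_{s-1}$. Call the channel output $y_s$.
2. **Agent:** set $z_s=\frac1{4d}\sum_{j=2}^sg(y_j)$, and let $\bar z_s$ be $z_s$ clipped to $[-1,1]$.
   - In a probe or explore slot, play the named arm.
   - In an idle slot, play $u$ or $v$ with equal probability.
   - In a steer slot, play $u$ with probability $(1-\bar z_s)/2$, and $v$ otherwise.
3. **Learner:** set $\hat u_s=4\ell_s(u)\mathbf 1\{\text{probe-}u\}$, $\hat v_s=4\ell_s(v)\mathbf 1\{\text{probe-}v\}$ and $\hat D_s=\hat u_s-\hat v_s$.

*Learner's output:* $\hat D=\sum_s\hat D_s$, $\ \hat m=\frac12\sum_s(\hat u_s+\hat v_s)$, and $\hat L(i)=\pi_i^{-1}\sum_s\ell_s(i)\mathbf 1\{\text{explore-}i\}$ whenever $\pi_i>0$.

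---

Step 1 is possible because $|\hat D_s|\le4$. The learner uses only probe and explore slots, in which it knows the arm being played.

**Lemma 2.** *Fix $u,v,\pi,\kappa$, and let $m=(L(u)+L(v))/2$ and $D=L(u)-L(v)$.*

*(a) The outputs $\hat m,\hat D,\hat L(i)$ have means $m,D,L(i)$ and variances at most $2d,\ 8d,\ d/\pi_i$. Also $0\le\hat m\le2d$, $|\hat D|\le4d$ and $\hat L(i)\ge0$.*

*(b) The agent's expected loss over the block is at most*
$$m-\kappa\,\mathbb E[\hat D^2]+\sum_i\pi_i(L(i)-m)+9\kappa d+\frac dT.\tag{2}$$

*Proof.* (a) The elements $\alpha+\beta x_s$ are uniform and pairwise independent, so means and variances add over slots. The second moments of the summands are at most $2$, $8$ and $1/\pi_i$, respectively. The ranges are immediate.

(b) Put $D_s=\ell_s(u)-\ell_s(v)$, and let $I_s$ indicate that slot $s$ is a steer slot. The expected loss equals
$$m+\sum_i\pi_i(L(i)-m)-\frac12\sum_sD_s\,\mathbb E[I_s\bar z_s].$$

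We first remove the clipping. Given the seed, all the $\hat D_j$ are fixed, so the variables $g(y_j)$ are independent. Lemma 1(b) and the inequality $e^x\le1+x+x^2$ for $x\le1$ show that the conditional mean of $e^{\pm\theta g(y_j)}$ is at most $1+3\theta$. Hence $\mathbb Ee^{4\theta d|z_s|}\le2e^{3\theta d}$, and
$$\mathbb E|z_s-\bar z_s|=\mathbb E(|z_s|-1)_+\le\frac{\mathbb Ee^{4\theta d(|z_s|-1)}}{4\theta d}\le\frac{e^{-\theta d}}{2\theta d}\le\frac1T.$$
Replacing $\bar z_s$ by $z_s$ therefore changes the expected loss by at most $d/T$.

Next, $\mathbb E[z_s\mid\text{seed}]=16\kappa\sum_{j<s}\hat D_j$. By pairwise independence, $\mathbb E[I_sz_s]=4\kappa\sum_{j<s}D_j$. Thus
$$\frac12\sum_sD_s\,\mathbb E[I_sz_s]=2\kappa\sum_{j<s}D_jD_s=\kappa\Big(D^2-\sum_sD_s^2\Big)\ge\kappa\big(\mathbb E[\hat D^2]-9d\big),$$
where the last step uses $|D_s|\le1$ and part (a). $\blacksquare$

The last identity is the discrete Itô formula. It supplies the negative term in (2). An algorithm that updates once per block pays a second-order term proportional to $\hat D^2$, which can be of order $d^2$. In both of our schemes, steering cancels that term.

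**Delivering the Instructions.** A *block policy* chooses $u,v,\pi,\kappa$ and a *tag* in $\{0,\dots,K\}$ for each block. It may use the outputs of earlier blocks and private randomness. We require $\pi$ to be a function of the tags chosen so far, including the current one. The *packet* of a block consists of $u$, $v$, the tag and the seed, all drawn by the learner. There are $M$ possible packets.

**Lemma 3.** *Suppose that, with correctly delivered packets, a block policy's expected loss exceeds that of every arm by at most $\bar R$ on every fixed sequence of at most $T/d$ blocks. Then there is a scheme with $R_T\le4\bar R+4d+1$.*

*Proof.* Run two independent copies of the policy, one on even blocks and one on odd blocks. The packet of block $b+1$ then depends only on blocks up to $b-1$. Send it during block $b$, using the $d$ reserved channel uses and the code of Lemma 1(c).

The first block and a final incomplete block cost at most $4d$ together. With correct packets, each copy contributes at most $2\bar R$, because a slot has two rounds. Couple the real system with one in which the agent is handed the correct packets. The two agree unless some packet is misdecoded. This has probability at most $1/T$ and so adds at most $1$ to the regret. $\blacksquare$

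Our first block policy is mirror descent. Let
$$\varphi(x)=-4\sqrt{Tx}-512\,d\log x,\qquad\psi(p)=\sum_i\varphi(p(i)),$$
with Bregman divergences $B_\varphi$ and $B_\psi$. Start from the uniform distribution $p_1$. In block $b$, draw $u,v$ independently from $p_b$, and run Algorithm 1 with tag $0$, $\pi=0$ and
$$\kappa_b=\frac{2}{\sqrt{Tp_b(u)}+512d}.$$
Let $\hat G_b$ be the vector equal to $\hat D/p_b(u)$ in coordinate $u$ and to zero elsewhere. Let $p_{b+1}$ minimize $\langle p,\hat G_b\rangle+B_\psi(p,p_b)$ over probability vectors $p$.

**Theorem 1.** *For all adversarial rewards, this scheme satisfies*
$$R_T\le88\sqrt{KT}+c\,\frac{K\log^2T}{\theta}.$$

*Proof.* Write $L_b$ for the loss vector of block $b$ and $\hat D^{(b)}$ for its output $\hat D$. Fix an arm $a$ and put $y=(1-1/T)e_a+p_1/T$. The optimality condition for $p_{b+1}$ gives
$$\langle p_{b+1}-y,\hat G_b\rangle\le B_\psi(y,p_b)-B_\psi(y,p_{b+1})-B_\psi(p_{b+1},p_b).$$
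Summing over blocks,
$$\sum_b\langle p_b-y,\hat G_b\rangle\le B_\psi(y,p_1)+\sum_b\Big[\langle p_b-p_{b+1},\hat G_b\rangle-B_\psi(p_{b+1},p_b)\Big].\tag{3}$$

With $x=p_b(u)$, the bracket is at most the supremum over $x'>0$ of
$$F(x')=(x-x')\hat D^{(b)}/x-B_\varphi(x',x).$$
We have $x^2\varphi''(x)=\sqrt{Tx}+512d=2/\kappa_b$, and $\varphi''\ge\varphi''(x)/4$ on $(0,2x]$. For $x'\ge2x$ this gives $F'(x')\le4d/x-x\varphi''(x)/4<0$. For $x'\le2x$ it gives
$$F(x')\le\frac{(x-x')\hat D^{(b)}}x-\frac{\varphi''(x)(x-x')^2}8\le\kappa_b(\hat D^{(b)})^2.$$
So the bracket is at most $\kappa_b(\hat D^{(b)})^2$. Since $p_1$ is uniform and $y(i)\ge1/(KT)$,
$$B_\psi(y,p_1)=\psi(y)-\psi(p_1)\le4\sqrt{KT}+512Kd\log T.$$

Given the past, $\hat G_b(i)$ has mean $L_b(i)-\langle p_b,L_b\rangle$. The left side of (3) therefore has mean $\mathbb E\sum_b\langle p_b-y,L_b\rangle$. Replacing $y$ by $e_a$ costs at most $1$.

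By (2), the agent's expected loss is at most
$$\mathbb E\sum_b\Big[\langle p_b,L_b\rangle-\kappa_b(\hat D^{(b)})^2+9d\kappa_b\Big]+1.$$
The negative terms cancel the brackets in (3). Given the past, $\kappa_b$ has mean at most $2\sum_i\sqrt{p_b(i)/T}\le2\sqrt{K/T}$. Lemma 3 thus applies with $\bar R=22\sqrt{KT}+512Kd\log T+2$. $\blacksquare$

Combining this with the $\Omega(\sqrt{KT})$ lower bound for ordinary bandits [22] gives the following.

**Corollary 1.** *Over every channel of positive capacity, $c\sqrt{KT}\le R^{\rm adv}\le c'\sqrt{KT}$ whenever $T\ge K\theta^{-2}\log^4T$.*

**Observation.** This scheme plays only two arms per block, so it needs order $Kd$ rounds to try every arm. To reduce the additive term, the agent must explore many arms within a block.

## V. The Successive Arm Demotion Algorithm

Successive elimination needs little communication because it discards each arm at most once. Discarding is unsafe against an adversary, since a bad arm may become good. We *demote* arms instead. An arm at level $j$ has weight $w=2^{-j}$ and is explored at a rate proportional to $w^2$. Its estimates become noisier by a factor $1/w$, but it reaches that level only after building up a deficit proportional to $1/w$. The deficit absorbs the extra noise, so no arm ever has to be promoted.

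Many arms may be demoted at once, while a packet announces only one demotion. The learner therefore keeps a queue. While the queue is nonempty, play moves to a separate *backlog track* that explores uniformly at a low rate.

Let $\lambda=\log(2K)$ and $N=\min\{T,KJd\}$. Each track has a horizon $H$ and an exploration scale $\gamma$.

- On the *main track*, $H=T$ and $\gamma=1$.
- On the *backlog track*, $H=N$ and $\gamma=\gamma_0$. Here $\gamma_0$ is the smallest of $1,\frac12,\frac14,\dots$ that is at least $\min\{1,(K\lambda/N)^{1/3}\}$.

The step size of a track is
$$\eta=\min\Big\{\frac1{1024d},\ \sqrt{\frac{\gamma\lambda}{6kH}}\Big\}.\tag{4}$$

---

**Algorithm 2: Successive Arm Demotion**

Each track keeps its own levels $j_i$ and scores $S_i$, all initially $0$. The queue starts empty. For each block:

1. If the queue is empty, use the main track and tag $0$. Otherwise remove one arm from the queue, take it as the tag, and use the backlog track.
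2. With the variables of the chosen track, set $w_i=2^{-j_i}$, $\ \pi_i=\gamma w_i^2/k$, and $p_i\propto w_i^2e^{S_i}$.
3. Draw $u,v$ independently from $p$, and run Algorithm 1 with $\kappa=4\eta$.
4. For each arm $i$, set $\hat A_i=\hat m-\kappa\hat D^2-\hat L(i)$ and update $S_i\leftarrow S_i+\eta w_i\hat A_i$.
5. On the main track only, demote every arm with $j_i<J$ and $S_i\le-4(\lambda+j_i+1)$: increase $j_i$ by one, reset $S_i$ to $0$, and add $i$ to the queue.

---

**Theorem 2.** *For all adversarial rewards, the scheme obtained from Algorithm 2 and Lemma 3 satisfies*
$$R_T\le c\left(\sqrt{KT\log K}+\frac{\log K\log T}{\theta}+(K\log K)^{1/3}\min\Big\{T,\frac{K\log^2T}{\theta}\Big\}^{2/3}\right).$$

*Proof.* We first check that Algorithm 2 is a block policy. The tag identifies the track. On a main block every demotion has already been announced, so $j_i$ is the number of earlier tags equal to $i$. On the backlog track all levels stay at $0$. Hence the tags determine $\pi$. The rates sum to at most $K/k\le1/4$. They are multiples of $1/q$ because $j_i\le J$ and $\gamma_0\ge T^{-1/3}\ge4^{-J}$. Finally, $\kappa\le1/(256d)$ by (4).

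Fix a sequence of at most $T/d$ blocks and an arm $a$. There are at most $KJ$ demotions, so each track is used in at most $H/d$ blocks. Steps 1 and 2 apply to either track.

*Step 1: a potential bound.* Let $\Phi=\sum_iw_i(e^{S_i}+1)$, whose initial value is $2K=e^\lambda$. A demotion replaces the term $w_i(e^{S_i}+1)$ by $(w_i/2)\cdot2$, so it cannot increase $\Phi$.

Consider a block on the track, and take expectations conditional on the past. Put
$$\bar L=\sum_ip_iL(i),\qquad V=\sum_ip_i(L(i)-\bar L)^2,\qquad\Gamma=\mathbb E[\hat D^2].$$
Since $u,v$ are independent draws from $p$, Lemma 2(a) gives
$$\mathbb E\hat A_i=\bar L-\kappa\Gamma-L(i),\qquad\Gamma\ge2V,\qquad\mathbb E(\hat m-\bar L)^2\le V/2+2d.\tag{5}$$
Also $\mathbb E(\kappa\hat D^2)^2\le(4d\kappa)^2\Gamma\le\Gamma/4$. Write
$$\hat A_i=(\hat m-\bar L)+(\bar L-L(i))+(L(i)-\hat L(i))-\kappa\hat D^2.$$
The square of this sum is at most four times the sum of the squares. Using $w_i\le1$ and $\pi_i\le1/4$,
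$$\sum_ip_iw_i\,\mathbb E\hat A_i^2\le4\Big(\frac{3V}2+\frac\Gamma4\Big)+4\sum_ip_iw_i\Big(2d+\frac d{\pi_i}\Big)\le4\Gamma+6d\sum_i\frac{p_iw_i}{\pi_i}.$$

Since $\hat A_i\le2d$, we have $\eta w_i\hat A_i\le1$, and $e^x\le1+x+x^2$ applies. Let $Z=\sum_iw_i^2e^{S_i}$. The expected increase of $\Phi$ is at most
$$Z\Big(\eta\sum_ip_i\mathbb E\hat A_i+\eta^2\sum_ip_iw_i\mathbb E\hat A_i^2\Big)\le Z\,(4\eta^2-\eta\kappa)\,\Gamma+\frac{6\eta^2dk}{\gamma}\sum_iw_ie^{S_i}.$$
The first term vanishes because $\kappa=4\eta$. By (4), the second is at most $(\lambda d/H)\Phi$.

The track is chosen before each block. So $\Phi\cdot(1+\lambda d/H)^{-n}$ is a supermartingale, where $n$ counts the blocks played on the track so far. As $n\le H/d$, the final potential satisfies
$$\mathbb E\,\Phi_{\rm end}\le e^{2\lambda}.\tag{6}$$

*Step 2: comparison with arm $a$.* Let $j$ and $S$ be the final level and score of arm $a$. Sums over $b$ run over the blocks of the track. If $j=0$, then
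$$\eta\sum_b\hat A_a=S\le2\lambda+e^{S-2\lambda}\le2\lambda+e^{-2\lambda}\Phi_{\rm end}.$$
If $j\ge1$, each completed level $j'$ contributes to $\eta\sum_b\hat A_a$ exactly $2^{j'}$ times the score that ended it. All these scores are negative, and the last one is at most $-4(\lambda+j)$. Therefore
$$\eta\sum_b\hat A_a\le2^j(S-2\lambda-2j)\le4^je^{-2j}\,e^{-2\lambda}\,2^{-j}e^S\le e^{-2\lambda}\Phi_{\rm end}.$$
By (6), $\mathbb E\sum_b\hat A_a\le(2\lambda+1)/\eta$.

By (2) and (5), the conditional expected regret of a block against $a$ is at most
$$\mathbb E\hat A_a+\sum_i\pi_i(L(i)-\bar L)+36\eta d+d/T.$$
Since $k\ge8$, (4) gives $36\eta H\le\lambda/\eta$. The regret on the track is thus at most
$$\frac{3\lambda+1}\eta+1+\mathcal E,\qquad\text{where }\ \mathcal E=\mathbb E\sum_b\sum_i\pi_i(L(i)-\bar L).\tag{7}$$

*Step 3: the exploration cost $\mathcal E$.* On the backlog track, $\mathcal E\le\gamma_0N$.

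On the main track, arms at level $J$ contribute at most $4^{-J}T\le1$ in total. For the other arms, (5) gives $L(i)-\bar L\le-\mathbb E\hat A_i$. It remains to bound the expected sum of $-\pi_i\hat A_i$ over the pairs $(b,i)$ in which arm $i$ has level below $J$.

Fix an arm $i$ and a level $j<J$. Consider the blocks that $i$ spends at level $j$, excluding the one that demotes it. After these blocks its score exceeds $-4(\lambda+j+1)$. They therefore contribute at most
$$\frac{4^{-j}}k\cdot\frac{2^j\cdot4(\lambda+j+1)}\eta.$$
Summing over $i$ and $j$ gives at most $(2\lambda+4)/\eta$.

In a block that demotes $i$, write
$$-\pi_i\hat A_i=\xi_{b,i}+\pi_i\big(L(i)-\hat m+\kappa\hat D^2\big),\qquad\xi_{b,i}=\pi_i(\hat L(i)-L(i)).$$
The second term is at most $2d\,4^{-j}/k$. These bounds sum to at most $d$ over all $i$ and $j$.

For the first term, define $\xi_{b,i}$ by the same formula in every main block. Its conditional second moment is at most $\pi_id$. There are at most $K$ demotions from level $j$. By the Cauchy–Schwarz and Jensen inequalities, the expected sum of $\xi_{b,i}$ over these demotions is at most
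$$\Big(K\,\mathbb E\sum_{b,i}\mathbf 1\{i\text{ starts block }b\text{ at level }j\}\,\xi_{b,i}^2\Big)^{1/2}\le\Big(KT\cdot\frac{K4^{-j}}k\Big)^{1/2}\le2^{-j-1}\sqrt{KT}.$$
Summing over $j$, the main track has $\mathcal E\le(2\lambda+4)/\eta+\sqrt{KT}+d+1$.

*Step 4: conclusion.* By (4), $\lambda/\eta\le c(\lambda d+\sqrt{KH\lambda/\gamma})$. Adding (7) over the two tracks, Lemma 3 applies with
$$\bar R=c\Big(\sqrt{KT\lambda}+\lambda d+\sqrt{KN\lambda/\gamma_0}+\gamma_0N\Big).$$
If $N\ge K\lambda$, the last two terms are $O((K\lambda)^{1/3}N^{2/3})$. Otherwise $\gamma_0=1$, and both are at most $\sqrt{KT\lambda}$. Substituting $\lambda$, $d$ and $N$ proves the theorem. $\blacksquare$

## VI. Lower Bound

We now show that every term of (1) is necessary, even when the rewards are stochastic and the two parties have more resources.

**Theorem 3.** *Allow shared randomness, and let the learner observe $Y_t$ and $\tilde a_t$ after each round. For every scheme there is an instance with Bernoulli rewards on which the stochastic regret is at least $c\,\rho(K,T,C)$.*

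*Proof.* Let $R$ be the scheme's worst-case regret over Bernoulli instances. Let $U$ collect all randomness available to the agent. Its first $n$ actions are functions of $O_n=(U,Y_1,\dots,Y_n)$.

Suppose the instance is indexed by a random variable $\omega$ independent of $U$. Since $Y_t$ depends on $(\omega,O_{t-1})$ only through $X_t$,
$$I(\omega;O_n)=\sum_{t\le n}I(\omega;Y_t\mid O_{t-1})\le\sum_{t\le n}I(X_t;Y_t)\le nC.\tag{8}$$
For a fair bit $\zeta$ and an event $E$ determined by $O_n$, Pinsker's inequality gives
$$\big|\mathbb P(E\mid\zeta=1)-\mathbb P(E\mid\zeta=0)\big|\le\sqrt{2I(\zeta;O_n)}.\tag{9}$$
The expected regret of each round is nonnegative, so we may restrict attention to an initial segment of the horizon. We treat the three terms separately.

*The term $\sqrt{KT}$.* The whole system is an ordinary bandit algorithm. Hence $R\ge c\sqrt{KT}$ by the standard lower bound for Bernoulli instances with $T\ge K$ [22].

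*The term $\min\{T,1/C\}$.* If $C>1/8$, the previous bound covers it. Otherwise, let a fair bit $\omega$ choose which of arms $1,2$ always pays $1$, and let all other arms pay $0$. By (8) and (9), in any round $t\le1/(8C)$ the agent plays the paying arm with probability at most $\frac12(1+\sqrt{2tC})\le\frac34$. Hence $R\ge\frac14\min\{T,\lfloor1/(8C)\rfloor\}$.

*The term $K^{1/3}\min\{T,K/C\}^{2/3}$.* Let $n=\min\{T,\lfloor K/(64C)\rfloor\}$. If $n<8K$, this term is $O(K)$ and the first bound covers it. So assume $n\ge8K$. Then $n\ge\min\{T,K/C\}/128$, and it suffices to prove $R\ge K^{1/3}n^{2/3}/64$. Put
$$n_0=\lfloor(n/K)^{2/3}\rfloor\le n/2,\qquad\Delta=\frac1{8\sqrt{n_0}}.$$
For $\omega\in\{0,1\}^{K-1}$, let $\nu_\omega$ be the instance in which arm $i<K$ has mean $\omega_i/2$ and arm $K$ has mean $1/2$. Let $E_i$ be the event that arm $i$ is played at least $n_0$ times in the first $n$ rounds. There are two cases.

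First, suppose that $\mathbb P_{\nu_\omega}(E_i)<1/2$ for some $\omega$ and some $i$ with $\omega_i=1$. Raise the mean of arm $i$ to $1/2+\Delta$. Generate each arm's rewards from an i.i.d. list that is read one entry per play. Then $E_i$ depends on the list of arm $i$ only through its first $n_0$ entries. The new law of these entries has divergence at most $4n_0\Delta^2=1/16$ from the old law, so the total variation distance is below $1/4$. In the new instance, $E_i$ therefore fails with probability at least $1/4$. This gives
$$R\ge\frac14\cdot\frac n2\cdot\Delta\ge\frac{K^{1/3}n^{2/3}}{64}.$$

In the remaining case, draw $\omega$ uniformly. Then $\mathbb P(E_i\mid\omega_i=1)\ge1/2$ for every $i<K$. The bits $\omega_i$ are independent, so (8) gives
$$\sum_{i<K}I(\omega_i;O_n)\le I(\omega;O_n)\le nC\le\frac{K-1}{32}.$$
By (9) and the Cauchy–Schwarz inequality,
$$\sum_{i<K}\mathbb P(E_i\mid\omega_i=0)\ge\frac{K-1}2-\sqrt{2(K-1)nC}\ge\frac{K-1}4.$$
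Each arm $i<K$ has $\omega_i=0$ with probability $1/2$, and each play of such an arm costs $1/2$. Hence $R\ge(K-1)n_0/16\ge K^{1/3}n^{2/3}/64$. $\blacksquare$

Theorems 2 and 3, together with Lemma 1(a) and $R_T\le T$, give the characterization (1).

**Corollary 2 (minimax regret).** *For every discrete memoryless channel of capacity $C>0$ and all $T\ge K\ge2$,*
$$c\,\rho(K,T,C)\ \le\ R^{\rm sto}\ \le\ R^{\rm adv}\ \le\ c'\,\rho(K,T,C)\,\log^2T\,\log|\mathcal X|.$$
*The same bounds hold with feedback and shared randomness.*

Setting $C=(1-\epsilon)\log K$ gives the last row of Table I. The exact logarithmic factors remain open outside the range of Corollary 1. So does the case of an adversary that adapts to the agent's past actions, since our proofs use that the rewards are fixed in advance.

## References

[1] O. A. Hanna, M. Karakas, L. F. Yang, and C. Fragouli, "Learning for bandits under action erasures," arXiv:2406.18072, 2024.

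[2] M. Karakas, O. Hanna, L. F. Yang, and C. Fragouli, "Does feedback help in bandits with arm erasures?" in *ISIT*, 2025.

[3] O. A. Hanna, M. Karakas, L. F. Yang, and C. Fragouli, "Multi-agent bandit learning through heterogeneous action erasure channels," in *AISTATS*, 2024.

[4] K. S. Reddy, P. N. Karthik, and V. Y. F. Tan, "Best arm identification with arm erasures," in *ISIT*, 2024.

[5] M. Karakas, O. Hanna, L. F. Yang, and C. Fragouli, "Fundamental limits of learning under erasure-constrained communication channels," *IEEE J. Sel. Areas Inf. Theory*, 2026.

[6] M. Karakas, O. Hanna, L. F. Yang, and C. Fragouli, "Best-arm identification with noisy actuation," arXiv:2604.02255, 2026.

[7] F. Pase, D. Gündüz, and M. Zorzi, "Rate-constrained remote contextual bandits," arXiv:2204.12620, 2022.

[8] A. Mitra, H. Hassani, and G. J. Pappas, "Linear stochastic bandits over a bit-constrained channel," in *L4DC*, 2023.

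[9] P. Mayekar, J. Scarlett, and V. Y. F. Tan, "Communication-constrained bandits under additive Gaussian noise," arXiv:2304.12680, 2023.

[10] A. Resler and Y. Mansour, "Adversarial online learning with noise," arXiv:1810.09346, 2018.

[11] N. Cesa-Bianchi, C. Gentile, Y. Mansour, and A. Minora, "Delay and cooperation in nonstochastic bandits," in *COLT*, 2016.

[12] J. Zimmert and Y. Seldin, "An optimal algorithm for adversarial bandits with arbitrary delays," in *AISTATS*, 2020.

[13] O. Dekel, J. Ding, T. Koren, and Y. Peres, "Bandits with switching costs: $T^{2/3}$ regret," in *STOC*, 2014.

[14] J. Altschuler and K. Talwar, "Online learning over a finite action set with limited switching," in *COLT*, 2018; arXiv:1803.01548.

[15] M. J. Weinberger and E. Ordentlich, "On delayed prediction of individual sequences," *IEEE Trans. Inf. Theory*, 2002.

[16] M. Gastpar, B. Rimoldi, and M. Vetterli, "To code, or not to code: Lossy source-channel communication revisited," *IEEE Trans. Inf. Theory*, 2003.

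[17] J.-Y. Audibert and S. Bubeck, "Minimax policies for adversarial and stochastic bandits," in *COLT*, 2009.

[18] S. Bubeck, M. B. Cohen, and Y. Li, "Sparsity, variance and curvature in multi-armed bandits," in *ALT*, 2018.

[19] A. Blum and Y. Mansour, "From external to internal regret," *J. Mach. Learn. Res.*, 2007.

[20] V. Dani and T. P. Hayes, "How to beat the adaptive multi-armed bandit," arXiv:cs/0602053, 2006.

[21] R. Huang, Z. Lyu, X. Zhu, and Z. Huang, "Few batches or little memory, but not both: Simultaneous space and adaptivity constraints in stochastic bandits," arXiv:2603.13742, 2026.

[22] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, 2002.
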